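\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{defi}{Definition}
\numberwithin{equation}{section}
\def\i{\mathrm{i}}
\def\Id{\mathrm{Id}}
\def\E{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arccosh}{arccosh}

\title{A phase transition in the $\chi^2$ weights of the epoch periodogram
statistic at the boundary of stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The epoch periodogram statistic built on $s$ Fourier frequencies converges to a
weighted sum of $2s$ independent $\chi^2$ variables. For fixed $s$, the weights
are continuous in the memory parameter $d$ at the stationarity boundary $d=1/2$.
We show that they undergo a phase transition at that point as $s$ grows. For
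$|d|<1/2$ their least upper bound is $1/(2-2|\sin\pi d|)$. For $d>1/2$ exactly
one weight diverges. For $d=1/2$ infinitely many diverge, like $\pi^{-2}\log^2s$
times the eigenvalues of Brownian motion, and an Ornstein--Uhlenbeck process
describes the window $d=1/2+\theta/\log s$. We also find the limiting density of
the weights that stay away from $1/2$. As consequences we obtain the exact
limiting condition number of the correlation matrix of the first $o(n)$ Fourier
transforms of a long memory series, and the large deviations of the statistic
for Gaussian data.
\end{abstract}
\textbf{Keywords :} Long memory, nonstationarity, $1/f$ noise, Fourier
frequencies, eigenvalues, large deviations.

\section{Introduction}
The memory of a time series is usually measured by the exponent $d$ in
\begin{equation}\label{spec}
f(\lambda)=|\lambda|^{-2d}f^*(\lambda),\qquad |\lambda|\le\pi,
\end{equation}
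where $f^*$ is continuous and positive at zero. If $d<1/2$, then $f$ is the
spectral density of a stationary process. If $1/2\le d<3/2$, only the increments
are stationary. To decide between these two cases, \citet{OPb} cut a sample
$X_1,\ldots,X_n$ into $m$ epochs of length $\ell=n/m$ and consider
\begin{equation}\label{stat}
Q_{n,m}(s,d)=m^{-2d}\sum_{j=1}^s
\frac{I_n(\lambda_j)}{\frac1m\sum_{h=1}^mI_{n,h}(\lambda_j')},
\qquad \lambda_j=\frac{2\pi j}{n},\quad\lambda_j'=\frac{2\pi j}{\ell}.
\end{equation}
Here $I_n(\lambda)=(2\pi n)^{-1}|\sum_{t=1}^nX_te^{\i t\lambda}|^2$, and
$I_{n,h}$ is the periodogram of the $h$th epoch. For linear processes and their
partial sums, with $-1/2<d<3/2$ and fixed $s$, they obtain the limit law
\[
Q(s,d)=\sum_{i=1}^{2s}\zeta_i(s,d)\,Q_i,\qquad Q_i\ \text{ i.i.d. }\chi^2(1).
\]
They also show that this law is continuous at $d=1/2$, where the limit of the
V/S statistic of \citet{GLP} degenerates.

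The weights $\zeta_i(s,d)$ are only given as the eigenvalues of a matrix of
integrals. We ask where they lie, and whether they really take no notice of the
boundary $d=1/2$. It turns out that the number of weights that are unbounded in
$s$ is zero for $d<1/2$, infinite for $d=1/2$, and one for $d>1/2$.

The numbers $2\zeta_i(s,d)$ are the eigenvalues of the limiting correlation
matrix of the discrete Fourier transform (DFT) at
$\pm\lambda_1,\ldots,\pm\lambda_s$. The individual entries of this matrix are
well understood: see \citet{HB}, \citet{Rob} and \citet{MS} for $d<1/2$, and
\citet{HR}, \citet{Vel} and \citet{OPa} for $d\ge1/2$. The closest work on its
spectrum that we know of is by \citet{CHL}. They treat all $n$ frequencies of a
stationary long memory series and bound the condition number by a power of
$\log n$. For the first $s=o(n)$ frequencies, which are those used in
\eqref{stat} and in local semiparametric estimation, we show that the condition
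number stays bounded and we find its limit. For nonstationary series it is known
that the DFTs share a common leakage term \citep{Ph99,PS}. That term is
responsible for the single large weight when $d>1/2$. We know of no earlier
description of the spectrum as $s\to\infty$ at or near $d=1/2$.

Section 2 states the results on the weights. Section 3 carries them over to a
sample of size $n$ and to the statistic \eqref{stat}. The proofs are given in
Section 4.

\section{Main results}
Let $-1/2<d<3/2$. The limiting covariance matrix $\Sigma(d)$ of the cosine and
sine transforms is block diagonal. Up to a common scalar factor, its two blocks
have entries, for $1\le j,k\le s$,
\begin{equation}\label{Sigma}
\Sigma^{(c)}_{jk}=\int_0^\infty
\frac{u^2\sin^2(\pi u)\,u^{-2d}}{(u^2-j^2)(u^2-k^2)}\,du,\qquad
\Sigma^{(s)}_{jk}=\int_0^\infty
\frac{jk\,\sin^2(\pi u)\,u^{-2d}}{(u^2-j^2)(u^2-k^2)}\,du .
\end{equation}
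These are the double integrals of \citet{OPb} written in the frequency domain;
see the proof of Lemma 2.1 in \citet{OPa}. Let $D(d)$ be the diagonal matrix
with $D_{jj}=D_{j+s,j+s}=\Sigma^{(c)}_{jj}+\Sigma^{(s)}_{jj}$.

\begin{defi}
The weights $\zeta_1(s,d)\ge\cdots\ge\zeta_{2s}(s,d)$ are the eigenvalues of
$\Sigma(d)D^{-1}(d)$.
\end{defi}
The weights add up to $s$, and they all equal $1/2$ when $d=0$. By Cauchy's
interlacing theorem, $\zeta_k(s,d)$ is nondecreasing in $s$ for fixed $k$, and
$\zeta_{2s}(s,d)$ is nonincreasing. Throughout the paper,
\[
a=|\sin\pi d| .
\]

\begin{thm}\label{T1}
\begin{enumerate}
\item[(i)] If $-1/2<d<1/2$, then for every $k\ge1$,
\[
\sup_{s}\zeta_k(s,d)=\lim_{s\to\infty}\zeta_k(s,d)=\frac1{2(1-a)} .
\]
\item[(ii)] If $0\le d\le1/2$, then
\[
\inf_{s}\zeta_{2s}(s,d)=\lim_{s\to\infty}\zeta_{2s}(s,d)=\frac1{2(1+a)} .
\]
\item[(iii)] If $1/2<d<3/2$, then $\sup_s\zeta_2(s,d)<\infty$, and this supremum
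equals $1/(2(1-a))$ when $d<1$. As $s\to\infty$,
\[
\zeta_1(s,d)\sim
\begin{cases}
c_d\,s^{2d-1}&\text{if }1/2<d<1,\\
s/2&\text{if }d=1,\\
s&\text{if }1<d<3/2,
\end{cases}
\qquad c_d=\frac{(2\pi)^{2d-2}}{(2d-1)\Gamma(2d)|\cos\pi d|}.
\]
\end{enumerate}
\end{thm}

The next theorem describes the passage from (i) to (iii). For
$\theta\in\mathbb R$, let $\mu_1(\theta)>\mu_2(\theta)>\cdots$ be the eigenvalues
of the covariance operator on $L^2(0,1)$ of the Ornstein--Uhlenbeck process
$U(y)=\int_0^ye^{\theta(y-z)}dW(z)$, where $W$ is a standard Brownian motion.
Equivalently, the $1/\mu_k(\theta)$ are the eigenvalues of
$g\mapsto-g''+\theta^2g$ with $g(0)=0$ and $g'(1)=\theta g(1)$.

\begin{thm}\label{T2}
If $(d_s-1/2)\log s\to\theta\in\mathbb R$ as $s\to\infty$, then for every
$k\ge1$,
\[
\frac{\zeta_k(s,d_s)}{\log^2s}\longrightarrow\frac{\mu_k(\theta)}{\pi^2}.
\qquad\text{In particular,}\qquad
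\zeta_k(s,1/2)\sim\frac{4\log^2s}{\pi^4(2k-1)^2}.
\]
\end{thm}

\begin{remark}
In the proof, the time of the process $U$ is the logarithmic frequency
$y=\log j/\log s$. Along this axis the leakage in the sine transforms behaves
like an autoregression, which is stable for $d<1/2$, has a unit root at $d=1/2$
and is explosive for $d>1/2$. Thus $\theta$ plays the role of the local-to-unity
parameter of \citet{Ph87}.
\end{remark}

We now count the weights that stay away from $1/2$. Put
$\arccosh_+y=\arccosh\max(y,1)$.

\begin{thm}\label{T3}
Let $-1/2<d<1$. Let $\nu_s(x)$ be the number of weights larger than $x$ if
$x>1/2$, and the number of weights smaller than $x$ if $0<x<1/2$. Then
\[
\lim_{s\to\infty}\frac{\nu_s(x)}{\log s}
=\frac1{\pi^2}\arccosh_+\frac{2ax}{|2x-1|}.
\]
\end{thm}

\begin{remark}
For $a>0$, the limit is positive exactly when $1/(2(1+a))<x<1/(2(1-a))$, so the
weights fill this interval. At $d=1/2$ they fill $[1/4,\infty)$. They do so at a
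logarithmic pace, so the bounds of Theorem~\ref{T1}, although valid for all $s$,
should not be read as approximations for small $s$. The same $\arccosh$ law
governs the eigenvalues of the Hilbert matrix \citep{Wid}. Our proof borrows the
logarithmic change of variables that is classical in that problem.
\end{remark}

\section{Consequences for the sample statistics}
\subsection{The correlation matrix of the DFT}
\begin{defi}
A process $(X_t)$ is of class $\mathcal F(d)$ if $X_t-X_{t-1}$ is centred and
$L^2$-stationary with spectral density $|1-e^{\i\lambda}|^2f(\lambda)$, where $f$
is as in \eqref{spec}.
\end{defi}
This class contains the stationary and the nonstationary FARIMA processes. Let
$\mathbf R_{n,s}$ be the correlation matrix of the $2s$ variables
$\sum_{t=1}^nX_te^{\i t\lambda_j}$, $0<|j|\le s$. Denote its eigenvalues by
$2\zeta_{1,n}\ge\cdots\ge2\zeta_{2s,n}$.

\begin{prop}\label{P1}
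Let $(X_t)$ be of class $\mathcal F(d)$ with $-1/2<d<1$, and let $s=s(n)=o(n)$.
Then
\[
\max_{1\le i\le2s}\left|\frac{\zeta_{i,n}}{\zeta_i(s,d)}-1\right|
\longrightarrow0 .
\]
If also $s\to\infty$, the condition number $\zeta_{1,n}/\zeta_{2s,n}$ of
$\mathbf R_{n,s}$ therefore satisfies
\[
\frac{\zeta_{1,n}}{\zeta_{2s,n}}\longrightarrow\frac{1+\sin\pi d}{1-\sin\pi d}
\quad\text{if }0\le d<1/2,\qquad\quad
\frac{\zeta_{1,n}}{\zeta_{2s,n}}\sim\frac{16}{\pi^4}\log^2s
\quad\text{if }d=1/2 .
\]
\end{prop}

\subsection{Upper tail of the epoch statistic}
The transition also appears in the upper tail of \eqref{stat}. For $x>1$ put
\[
\Lambda_d(x)=\begin{cases}
x-1-\log x&\text{if }ax\le1,\\
(1-a)x+\log a&\text{if }ax>1 .
\end{cases}
\]

\begin{thm}\label{T4}
Let $(X_t)$ be Gaussian and of class $\mathcal F(d)$, with $f^*$ bounded. Let
$s\to\infty$ with $s=o(\min(m,\ell))$. Then for every $x>1$,
\[
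-\log P\big(Q_{n,m}(s,d)>sx\big)\sim
\begin{cases}
\Lambda_d(x)\,s&\text{if }-1/2<d<1/2,\\[4pt]
\dfrac{\pi^4(x-1)}{8}\,\dfrac{s}{\log^2s}&\text{if }d=1/2,\\[10pt]
\dfrac{x-1}{2c_d}\,s^{2-2d}&\text{if }1/2<d<1 .
\end{cases}
\]
\end{thm}

\begin{remark}
Independent exponential ordinates would give $(x-1-\log x)s$. For a stationary
series this classical approximation is therefore correct on the logarithmic
scale exactly up to $x=1/|\sin\pi d|$. At the boundary it fails for every $x>1$.
A linear piece in the rate function, caused by a few extreme eigenvalues, is a
known feature of Gaussian quadratic forms \citep{BGR}. Note that
Theorem~\ref{T4} concerns the statistic at the true $d$, and does not cover a
plugged-in estimate.
\end{remark}

\section{Proofs}
Inequalities between symmetric matrices are meant in the sense of quadratic
forms. Constants $C$ do not depend on $s$, $j$ or $n$. By Chebyshev's inequality
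we mean that two functions that are monotone in the same direction have
nonnegative covariance under any probability measure. We use the classical
integrals
\begin{equation}\label{classical}
\int_0^\infty\frac{u^{z}\,du}{1+u^2}=\frac{\pi}{2\cos(\pi z/2)}\quad
(|\mathrm{Re}\,z|<1),\qquad
\int_0^\infty\frac{j^2-t^2}{(t^2+j^2)^2}\,dt=0 .
\end{equation}

\subsection{Preliminary lemmas}
For $-1<p<2$, let $A(p)$ be the Gram matrix in $L^2(0,\infty)$ of the functions
\[
e_{j,p}(u)=\frac2\pi\,\frac{j^{p+1/2}u^{1/2-p}\sin\pi u}{u^2-j^2},
\qquad j=1,\ldots,s .
\]
After multiplication by $4\pi^{-2}(jk)^d$, the entries \eqref{Sigma} become those
of $A(d-\frac12)$ and $A(d+\frac12)$. Put
\[
L_j=\tfrac12\big(A_{jj}(d-\tfrac12)+A_{jj}(d+\tfrac12)\big),\qquad
L=\diag(L_j),\qquad M^\pm=L^{-1/2}A(d\pm\tfrac12)L^{-1/2}.
\]
Then the numbers $2\zeta_i(s,d)$ are the eigenvalues of $M^+$ and $M^-$ taken
together.

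\begin{lem}\label{L1}
Let $w(t)=1-e^{-2\pi t}$. For $-1<p<3/2$ we have $A(p)=\Id-\cos(\pi p)K(p)$,
where $K(p)$ is the positive semidefinite matrix with entries
\[
K_{jk}(p)=\frac2{\pi^2}\int_0^\infty
\frac{(jk)^{p+1/2}\,t^{1-2p}\,w(t)}{(t^2+j^2)(t^2+k^2)}\,dt .
\]
Moreover $K_{jj}(p)\to0$ as $j\to\infty$, locally uniformly in $p$.
\end{lem}
\begin{proof}
Let $h(z)=(1-e^{2\pi\i z})z^{1-2p}/((z^2-j^2)(z^2-k^2))$, so that
\[
A_{jk}(p)=\frac{2}{\pi^2}(jk)^{p+1/2}\,\mathrm{Re}\ \mathrm{p.v.}\!
\int_0^\infty h(u)\,du .
\]
In the first quadrant, $h$ is $O(|z|^{2-2p})$ at zero and $O(|z|^{-3-2p})$ at
infinity. If $j\ne k$, its singularities on $(0,\infty)$ are removable. If $j=k$,
it has a simple pole at $j$ with residue $-\pi\i j^{-1-2p}/2$. Rotating the
contour to the imaginary axis gives
\[
\mathrm{p.v.}\!\int_0^\infty h(u)\,du=\frac{\pi^2}2j^{-1-2p}\mathbf 1_{j=k}
-e^{-\i\pi p}\int_0^\infty\frac{t^{1-2p}w(t)\,dt}{(t^2+j^2)(t^2+k^2)},
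\]
and the formula follows. The substitution $t=ju$ yields
\[
K_{jj}(p)\le\int_0^\infty\frac{u^{1-2p}\min(1/j,2\pi u)}{(1+u^2)^2}\,du,
\]
so the last claim follows by dominated convergence.
\end{proof}

For $-1/2<d<1$ we thus have
$A(d\pm\frac12)=\Id\pm\sin(\pi d)K(d\pm\frac12)$. (These signs agree with the
one-sided comparisons between fractional Laplacians in \citet{MN} and
\citet{Naz}.) In the same range,
\begin{equation}\label{Lj}
L_j=1+\sin(\pi d)\Delta_j\longrightarrow1,\qquad
\Delta_j=\frac{j^{2d}}{\pi^2}\int_0^\infty
\frac{j^2-t^2}{(t^2+j^2)^2}\,t^{-2d}w(t)\,dt,
\end{equation}
and the convergence as $j\to\infty$ is locally uniform in $d$.

The next lemma is a Schur test in which we keep the remainder. For $|p|<1$ write
$\kappa=\cos(\pi p/2)$, so that $2\kappa^2=1+\cos\pi p$, and set
\[
S_p(t)=\sum_{k=1}^\infty\frac{k^p}{t^2+k^2},\qquad
\bar S_p(t)=\int_0^\infty\frac{x^p\,dx}{t^2+x^2}=\frac{\pi t^{p-1}}{2\kappa},
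\qquad\beta(t)=\frac{\pi t}{e^{2\pi t}-1}.
\]

\begin{lem}\label{L2}
Let $|p|<1$. Then $S_p\le\bar S_p$, and
$(1+\cos\pi p)K(p)\le\diag(1-\varepsilon_j(p))$, where
\[
\varepsilon_j(p)=\frac{4\kappa^2}{\pi^2}\,j^{p+1}\int_0^\infty
\frac{t^{1-2p}\big(\bar S_p(t)-w(t)S_p(t)\big)}{t^2+j^2}\,dt\ \ge0 .
\]
In particular, the eigenvalues of $A(p)$ lie between $1$ and $1/(1+\cos\pi p)$.
\end{lem}
\begin{proof}
For $p\le0$ the function $x^p/(t^2+x^2)$ is decreasing, so $S_p\le\bar S_p$. For
$0<p<1$, $x^p$ is a positive multiple of
$\int_0^\infty x^2(x^2+r^2)^{-1}r^{p-1}dr$. It is then enough to compare the sum
and the integral of
\[
\frac{x^2}{(x^2+r^2)(x^2+t^2)}
=\frac1{r^2-t^2}\left(\frac{r^2}{x^2+r^2}-\frac{t^2}{x^2+t^2}\right).
\]
Since $\sum_{k\ge1}r^2/(k^2+r^2)=\pi r/2-1/2+\beta(r)$, the integral minus the
sum equals $(\beta(t)-\beta(r))/(r^2-t^2)$. This is positive because $\beta$ is
decreasing.

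Next, the entries of $K(p)$ are positive and
$2|x_jx_k|\le x_j^2\sqrt{j/k}+x_k^2\sqrt{k/j}$. Hence $K(p)\le\diag(r_j)$ with
\[
r_j=\sum_{k=1}^\infty K_{jk}(p)\sqrt{j/k}
=\frac2{\pi^2}j^{p+1}\int_0^\infty\frac{t^{1-2p}w(t)S_p(t)}{t^2+j^2}\,dt .
\]
By \eqref{classical}, the right-hand side becomes $1/(2\kappa^2)$ when $wS_p$ is
replaced by $\bar S_p$. Therefore $2\kappa^2r_j=1-\varepsilon_j(p)$.
\end{proof}

Using Lemma~\ref{L2} when $|p|<1/2$ and Lemma~\ref{L1} otherwise, we obtain
\begin{equation}\label{half}
A(p)\ge\tfrac12\Id\qquad\text{for }-1<p<3/2 .
\end{equation}
It follows that $L_j\ge1/2$ if $d<1$, and $L_j\ge1/4$ in all cases. The last
lemma shows that the remainders $\varepsilon_j$ are large enough to absorb the
normalization by $L$.

\begin{lem}\label{L3}
For all $j\ge1$ we have $-\Delta_j\le\varepsilon_j(d+\frac12)$ if $0<d<1/2$, and
$\Delta_j\le\varepsilon_j(d-\frac12)$ if $0<d\le1/2$.
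\end{lem}
\begin{proof}
{\bf First inequality.} We have $(t^2-j^2)(j/t)^{2d}\le t^2-j^2$ for all $t>0$.
With \eqref{classical} this gives
\[
-\Delta_j\le\frac1{\pi^2}\int_0^\infty\frac{(t^2-j^2)w(t)}{(t^2+j^2)^2}dt
=\frac1{\pi^2}\int_0^\infty\frac{(j^2-t^2)e^{-2\pi t}}{(t^2+j^2)^2}dt
\le\frac1{\pi^2j}\int_0^\infty\frac{e^{-2\pi ju}}{1+u^2}du .
\]
Let $p=d+1/2$. By Lemma~\ref{L2}, $\bar S_p-wS_p\ge e^{-2\pi t}\bar S_p$, so
\[
\varepsilon_j(p)\ge\frac{2\kappa}\pi\int_0^\infty
\frac{u^{-p}e^{-2\pi ju}}{1+u^2}du
\ge\frac2\pi\int_0^\infty\frac{e^{-2\pi ju}}{1+u^2}du\ge-\Delta_j .
\]
The middle step is Chebyshev's inequality for the density $2/(\pi(1+u^2))$, under
which $u^{-p}$ has mean $1/\kappa$.

{\bf Second inequality.} Let $q=1/2-d\in[0,1/2)$ and $p=-q$. Put
$G(t)=t^2(\bar S_p(t)/w(t)-S_p(t))$. It suffices to prove
\begin{equation}\label{G}
\kappa^2G(t)\ge1/4\qquad\text{for all }t>0 .
\end{equation}
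Indeed, since $j^{d+1/2}\ge j^{2d}$, we then get
\[
\varepsilon_j(p)=\frac{4\kappa^2}{\pi^2}j^{d+1/2}\int_0^\infty
\frac{t^{-2d}w(t)G(t)}{t^2+j^2}dt
\ge\frac{j^{2d}}{\pi^2}\int_0^\infty\frac{t^{-2d}w(t)}{t^2+j^2}dt\ge\Delta_j .
\]
{\bf Proof of \eqref{G}.} Let $g(x)=x^{-q}t^2/(t^2+x^2)$. Then
$G(t)=t^{-q}\beta(t)/(2\kappa)+G_1(t)$, where
\[
G_1(t)=\int_0^\infty g-\sum_{k\ge1}g(k)
=\int_0^1g-g(1)+\sum_{k\ge1}\int_0^1y\,|g'(k+y)|\,dy .
\]
The function
\[
x^4|g'(x)|=x^{1-q}\left(\frac{qt^2x^2}{t^2+x^2}+\frac{2t^2x^4}{(t^2+x^2)^2}\right)
\]
is increasing. Hence so is $y\mapsto(1+y)^4|g'(k+y)|$ for each $k\ge1$. The
density on $[0,1]$ proportional to $(1+y)^{-4}$ has mean $2/7$, so Chebyshev's
inequality gives
\[
\int_0^1y\,|g'(k+y)|\,dy\ge\tfrac27\big(g(k)-g(k+1)\big).
\]
The same inequality gives $\int_0^1g\ge(1-q)^{-1}t\arctan(1/t)$. By concavity of
the cosine, $1\ge\kappa^2=(1+\cos\pi q)/2\ge1-q$. Altogether,
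\[
\kappa^2G_1(t)\ge H(t):=t\arctan\frac1t-\frac57\,\frac{t^2}{1+t^2}.
\]
If $t\ge1/2$, put $c=t/\sqrt{1+t^2}\in[1/\sqrt5,1]$. Then
$H(t)\ge c-\frac57c^2\ge\frac27$, which proves \eqref{G} in this case.

If $t\le1/2$, then $H(t)\ge t(\arctan2-\frac27)\ge\pi t/4$. Also
$\kappa t^{-q}\ge\kappa2^q\ge1$, because the concave function $\cos(\pi q/2)$ and
the convex function $2^{-q}$ agree at $q=0$ and $q=1/2$. Finally
$\beta(t)\ge(1-\pi t)/2$. Hence $\kappa^2G(t)\ge\beta(t)/2+\pi t/4\ge1/4$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}
\begin{proof}
The case $d=0$ is trivial. For the other values we prove the bounds
$1/(2(1\pm a))$. That they are attained in the limit follows from
Theorem~\ref{T3}, whose proof does not use Theorem~\ref{T1}.

{\bf Case $0<d\le1/2$.} By Lemmas \ref{L1}--\ref{L3},
\[
(1+a)A(d-\tfrac12)=(1+a)\Id-a(1+a)K(d-\tfrac12)
\ge\diag\big(1+a\varepsilon_j(d-\tfrac12)\big)\ge L,
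\]
and, if $d<1/2$,
\[
(1-a)A(d+\tfrac12)=(1-a)\Id+a(1-a)K(d+\tfrac12)
\le\diag\big(1-a\varepsilon_j(d+\tfrac12)\big)\le L .
\]
Since $A(d-\frac12)\le\Id\le A(d+\frac12)$, each bound holds for both blocks.

{\bf Case $-1/2<d<0$.} The function $t^{-2d}w(t)$ is increasing. By
\eqref{classical} and \eqref{Lj}, $\Delta_j\le0$ and so $L_j\ge1$. Then
Lemma~\ref{L2} gives $(1-a)A(d\pm\frac12)\le\Id\le L$. This completes (i) and
(ii).

{\bf Case $1/2<d<3/2$.} The function $\psi(u)=\frac2\pi u^{-d}\sin\pi u$ now
belongs to $L^2(0,\infty)$, and
\begin{equation}\label{rankone}
e_{j,d+1/2}=e_{j,d-3/2}-j^{d-1}\psi,\qquad
\|\psi\|^2=\frac{2(2\pi)^{2d-2}}{\Gamma(2d)|\cos\pi d|}.
\end{equation}
By Lemma~\ref{L2}, the norms of $A(d-\frac32)$ and $A(d-\frac12)$ are bounded in
$s$. Thus $M^-$ is bounded, and $M^+=T^*T$, where
$Tx=\sum_jx_jL_j^{-1/2}e_{j,d+1/2}$ is a rank one operator plus an operator of
bounded norm. Consequently $\zeta_2(s,d)=O(1)$ and
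\[
\sqrt{2\zeta_1(s,d)}=\|\psi\|\Big(\sum_{j=1}^s\frac{j^{2d-2}}{L_j}\Big)^{1/2}+O(1).
\]
If $d<1$, then $L_j\to1$. If $d>1$, then $2L_j\sim j^{2d-2}\|\psi\|^2$ by
\eqref{rankone}. If $d=1$, then $A(\pm\frac12)=\Id$ and $\|\psi\|^2=2$, while
$\langle\psi,e_{j,-1/2}\rangle\to0$ by Bessel's inequality, so $L_j\to2$. The
three equivalents for $\zeta_1$ follow.

Finally let $1/2<d<1$. Then $t^{-2d}w(t)$ is decreasing, so $L_j\ge1$ and
$M^-\le\Id$. On the hyperplane $\sum_jj^{d-1}x_j=0$, \eqref{rankone} and
Lemma~\ref{L2} give
\[
x'A(d+\tfrac12)x=x'A(d-\tfrac32)x\le x'Lx/(1-a).
\]
By the min-max principle, $2\zeta_2(s,d)\le1/(1-a)$.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}
We first pass to logarithmic frequencies. The substitution $t=e^\tau$ shows that
$K(p)=B_p^*B_p$, where $B_p:\mathbb R^s\to L^2(\mathbb R)$ is given by
\begin{equation}\label{B}
(B_px)(\tau)=\sqrt{w(e^\tau)}\sum_{j=1}^s\frac{x_j}{\sqrt j}\,b_p(\tau-\log j),
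\qquad b_p(v)=\frac{\sqrt2}\pi\,\frac{e^{(1-p)v}}{1+e^{2v}} .
\end{equation}
Let $N=\log(s+1)$ and $E_j=[\log j,\log(j+1))$. Embed $\mathbb R^s$ isometrically
in $L^2(0,N)$ by $x\mapsto\sum_jx_j|E_j|^{-1/2}\mathbf 1_{E_j}$, and extend $B_p$
by zero on the orthogonal complement. Then $B_p$ is the integral operator with
kernel
\begin{equation}\label{kernel}
k_p(\tau,\sigma)=\sqrt{w(e^\tau)}\,(j|E_j|)^{-1/2}\,b_p(\tau-\log j),
\qquad\sigma\in E_j .
\end{equation}
Note that $\log2\le j|E_j|=1+O(1/j)$.

\begin{proof}[Proof of the theorem]
Write $p=d_s+1/2=1+\theta_s/N$, so that $\theta_s\to\theta$. The operator
$N^{-1}B_pL^{-1/2}$ has the same nonzero singular values as the operator from
$L^2(0,1)$ to $L^2(\mathbb R)$ with kernel
\[
\tilde k_s(z,y)=L_j^{-1/2}k_p(Nz,Ny),\qquad Ny\in E_j .
\]
For fixed $y>0$ we have $j\to\infty$ and $\log j/N\to y$, and $L_j\to1$ by
\eqref{Lj}. Hence, almost everywhere,
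\[
\tilde k_s(z,y)\longrightarrow\frac{\sqrt2}\pi\,e^{\theta(y-z)}\mathbf 1_{0<z<y}.
\]
Moreover, for large $s$,
\[
\tilde k_s(z,y)\le Ce^{|\theta_s|(|z|+1)}\min\big(e^{Nz/2},1,e^{-2N(z-1)}\big)
\le Ce^{-|z|}.
\]
The convergence therefore holds in Hilbert--Schmidt norm, and so each singular
value converges. The squared singular values of the limit are
$2\mu_k(\theta)/\pi^2$. To conclude, observe that
\[
M^+=L^{-1}+\sin(\pi d_s)\,(B_pL^{-1/2})^*(B_pL^{-1/2}),\qquad
0\le M^-\le L^{-1}\le2\,\Id,
\]
and that $\sin\pi d_s\to1$. This gives
$2\zeta_k(s,d_s)/N^2\to2\mu_k(\theta)/\pi^2$. For Brownian motion,
$\mu_k(0)=4/(\pi^2(2k-1)^2)$.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}
\begin{proof}
We may assume $d\ne0$. Let $\mathcal N(y;T)$ be the number of singular values of
$T$ larger than $y$, and let $\|\cdot\|_2$ be the Hilbert--Schmidt norm. By Ky
Fan's inequalities,
\begin{equation}\label{fan}
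\mathcal N(y+\delta;T+F+H)\le\mathcal N(y;T)+\operatorname{rank}F
+\delta^{-2}\|H\|_2^2 .
\end{equation}
Put $\varphi_p(\xi)=1/(\cosh\pi\xi+\cos\pi p)$. The main step is to show that,
for $-1<p<3/2$ and $y>0$,
\begin{equation}\label{count}
\frac{\mathcal N(y;B_p)}N\longrightarrow
\gamma_p(y):=\frac1{2\pi}\mathrm{Leb}\{\xi\in\mathbb R:\varphi_p(\xi)>y^2\}.
\end{equation}
The function $\gamma_p(y)=\pi^{-2}\arccosh_+(y^{-2}-\cos\pi p)$ is continuous in
$(p,y)$.

Assume \eqref{count} for the moment. As $p$ takes the two values $d\pm1/2$,
$\cos\pi p$ takes the two values $\pm a$. One of the matrices $A(p)$ is therefore
$\Id+aK(p)$, and the other is $\Id-aK(p)$. The number of their eigenvalues lying
beyond $2x$, on the side away from $1$, is $\mathcal N(y;B_p)$ with
$y^2=|2x-1|/a$. Here $\cos\pi p=-a$ if $x>1/2$, and $\cos\pi p=a$ if $x<1/2$. In
both cases
\[
y^{-2}-\cos\pi p=\frac{2ax}{|2x-1|}.
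\]
Since $L_j\to1$, the ratio $v'Lv/v'v$ is within any given $\epsilon$ of $1$ on a
subspace whose codimension is bounded in $s$. By the min-max principle and the
continuity of $\gamma_p$, the same limit holds for $M^\pm$. This is the theorem.

{\bf Proof of \eqref{count} for $|p|<1$.} Let $B_p^0:L^2(0,N)\to L^2(\mathbb R)$
have kernel $b_p(\tau-\sigma)$. Both $b_p$ and $b_p'$ decay exponentially at
$\pm\infty$. Hence, for $\sigma\in E_j$,
\[
\big\|(j|E_j|)^{-1/2}b_p(\cdot-\log j)-b_p(\cdot-\sigma)\big\|_{L^2(\mathbb R)}
\le C/j .
\]
Since $1-\sqrt{w(e^\tau)}\le\exp(-2\pi e^\tau)$, we also have
\[
\int_0^\infty\!\!\int_{\mathbb R}\big(1-\sqrt{w(e^\tau)}\big)^2
b_p^2(\tau-\sigma)\,d\tau\,d\sigma<\infty .
\]
In view of \eqref{kernel}, these two bounds give $\|B_p-B_p^0\|_2\le C$.

The operator $(B_p^0)^*B_p^0$ on $L^2(0,N)$ has a kernel $\rho(\sigma-\sigma')$,
and by \eqref{classical}
\[
\widehat\rho(\xi)=|\widehat b_p(\xi)|^2
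=\frac1{2|\cos(\pi(p-\i\xi)/2)|^2}=\varphi_p(\xi).
\]
We apply the following theorem of \citet{KMS}. Let $\rho$ be real and even, with
$\rho$ and $\widehat\rho(\xi)=\int e^{\i\xi v}\rho(v)dv$ integrable, and let
$c>0$ satisfy $\mathrm{Leb}\{\widehat\rho=c\}=0$. Then the operator with kernel
$\rho(\sigma-\sigma')$ on $L^2(0,N)$ has
$\frac N{2\pi}\mathrm{Leb}\{\widehat\rho>c\}+o(N)$ eigenvalues larger than $c$.
This proves \eqref{count} for $B_p^0$, and \eqref{fan} transfers it to $B_p$.

{\bf Proof of \eqref{count} for $1<p<3/2$.} By \eqref{rankone} and
Lemma~\ref{L1}, the matrix $K(p)-K(p-2)$ has rank at most $2$. Since $|p-2|<1$
and $\gamma_{p-2}=\gamma_p$, the previous case applies.

{\bf Proof of \eqref{count} for $p=1$.} Fix $R\ge1$ and put
$\sigma_j=R\lfloor R^{-1}\log j\rfloor$. For $1/2\le p\le1$, define
$\widetilde B_p$ by replacing $b_p(\tau-\log j)$ in \eqref{B} with
\[
b_p(\tau-\log j)-\frac{\sqrt2}\pi e^{(1-p)(\tau-\log j)}\mathbf 1_{\tau<\sigma_j}.
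\]
As $\sigma_j$ takes at most $N/R+1$ values, $B_p-\widetilde B_p$ has rank at most
$N/R+1$. In the variable $v=\tau-\log j$, the new function equals $b_p(v)$ to the
right of the point $\sigma_j-\log j\in(-R,0]$, and $-e^{2v}b_p(v)$ to its left.
Its derivative with respect to $p$ is thus bounded by $C_Re^{-|v|}$, whence
\[
\|\widetilde B_1-\widetilde B_p\|_2^2\le C_R(1-p)^2\sum_{j\le s}j^{-1}
\le C_R'(1-p)^2N .
\]
By \eqref{fan}, for $1/2\le p<1$ and $0<\delta<y$, every limit point of
$\mathcal N(y;B_1)/N$ lies in
\[
[\gamma_p(y+\delta)-r,\ \gamma_p(y-\delta)+r],\qquad
r=2/R+C_R'(1-p)^2\delta^{-2}.
\]
Let $p\uparrow1$, then $R\to\infty$, then $\delta\to0$.
\end{proof}

\subsection{Proof of Proposition \ref{P1}}
\begin{proof}
Let $x=(x_j)_{0<|j|\le s}$ be a complex unit vector and $c_j=|j|^dx_j$, so that
$\sum|c_j|\le Cs^{d+1/2}$. Put $\rho_j=n\sin(\pi j/n)/(\pi j)=1+O(j^2/n^2)$,
$\omega(du)=\sin^2(\pi u)|u|^{-2d}du$, and
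\[
F(u)=\sum_j\frac{c_j}{\pi(u-j)},\qquad
F_n(u)=\sum_j\frac{\rho_jc_j}{n\sin(\pi(u-j)/n)} .
\]
Consider the Hermitian forms
\[
V(x)=\int_{\mathbb R}|F|^2d\omega,\qquad
V_n(x)=\int_{-n/2}^{n/2}|F_n(u)|^2\,\frac{f^*(2\pi u/n)}{f^*(0)}\,\omega(du).
\]
In the coordinates $(x_j\pm x_{-j})/\sqrt2$, the form $V$ has the block diagonal
matrix with blocks $A(d\mp\frac12)$. In the original coordinates its diagonal
entries are $L_{|j|}$. By \eqref{half}, $V(x)\ge1/2$.

Let $J_j=\sum_{t=1}^nX_te^{-\i(t-1/2)\lambda_j}$. Whenever $\sum_t\alpha_t=0$,
summation by parts gives
$\E|\sum\alpha_tX_t|^2=\int_{-\pi}^\pi|\sum\alpha_te^{\i t\lambda}|^2f(\lambda)d\lambda$.
Therefore
\begin{equation}\label{Vn}
\E\Big|\sum_j\rho_jc_jJ_j\Big|^2=f^*(0)(2\pi)^{1-2d}n^{1+2d}\,V_n(x).
\end{equation}
So $2\zeta_{i,n}$ and $2\zeta_i(s,d)$ are the eigenvalues of $V_n$ and $V$
relative to their respective diagonals. By the min-max principle, it is enough to
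prove that
\begin{equation}\label{ratio}
\sup_x|V_n(x)/V(x)-1|\longrightarrow0 .
\end{equation}

Fix a small $\eta\in(0,1/4)$, and let $n$ be so large that $2s\le\eta n$. For
$|u|>\eta n$, both $|F|$ and $|F_n|$ are at most $Cs^{d+1/2}/|u|$ on their domains
of integration. Since $f$ is integrable away from zero, this region contributes
at most $C_\eta(s/n)^{2d+1}$ to $V$ and to $V_n$.

For $|u|\le\eta n$, let $r(v)=1/(n\sin(\pi v/n))-1/(\pi v)$, which satisfies
$|r'(v)|\le Cn^{-2}$ for $|v|\le n/2$. By the choice of $\rho_j$,
\[
F_n(u)-F(u)=u\sum_j\frac{c_j(\rho_j-1)}{\pi j(u-j)}
+\sum_jc_j\rho_j\big(r(u-j)-r(-j)\big).
\]
The second term is at most $Cs^{d+1/2}|u|n^{-2}$ in modulus, and so is the first
when $|u|>2s$. The square of this bound has $\omega$-integral at most
$C(s/n)^{2d+1}$ over $|u|\le n$. The functions $\sin(\pi u)/(\pi(u-j))$ are
orthonormal in $L^2(\mathbb R)$. Hence, over $|u|\le2s$, the squared modulus of
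the first term has $\omega$-integral at most
\[
(2s)^{2-2d}\sum_j\frac{|c_j|^2(\rho_j-1)^2}{j^2}\le C(s/n)^4 .
\]
Combining these estimates, we obtain
\[
\big|\sqrt{V_n(x)}-\sqrt{V(x)}\big|\le
\sqrt{V(x)}\sup_{|\lambda|\le2\pi\eta}\Big|\frac{f^*(\lambda)}{f^*(0)}-1\Big|
+C_\eta(s/n)^{d+1/2}.
\]
Letting $n\to\infty$ and then $\eta\to0$ proves \eqref{ratio}. The statements on
the condition number follow from Theorems \ref{T1} and \ref{T2}.
\end{proof}

Applied to coordinate vectors, \eqref{Vn} and \eqref{ratio} also show that
\begin{equation}\label{mean}
\E I_n(\lambda_j)\sim f^*(0)\lambda_j^{-2d}L_j\qquad
\text{uniformly in }1\le j\le s=o(n).
\end{equation}

\subsection{Proof of Theorem \ref{T4}}
\begin{proof}
{\bf The denominators.} Let $\bar I_j=m^{-1}\sum_hI_{n,h}(\lambda_j')$. Applying
\eqref{mean} with the sample sizes $n$ and $\ell$, we get
$m^{2d}\E\bar I_j\sim\E I_n(\lambda_j)$ uniformly in $j\le s$.

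Write $I_{n,h}(\lambda'_j)=|W_h|^2$, where
$W_h=(2\pi\ell)^{-1/2}\sum_tX_te^{-\i t\lambda'_j}$ and $t$ runs over the $h$th
epoch. Since $f^*$ is bounded and $j=o(\ell)$, for all complex $\alpha_h$,
\[
\E\Big|\sum_h\alpha_hW_h\Big|^2\le C\ell^{2d}\int_{\mathbb R}
\Big|\sum_h\alpha_he^{2\pi\i hu}\Big|^2\,\frac{\sin^2(\pi u)|u|^{-2d}}{(u-j)^2}\,du .
\]
Put $\gamma=2+2\min(d,0)\in(1,2]$. Treating $|u|\le j/2$ and $|u|>j/2$
separately, we find
\[
\frac{|u|^{-2d}}{(u-j)^2}\le Cj^{-2d}\big(u^{-2}+(u-j)^{-2}+|u-j|^{-\gamma}\big).
\]
After multiplication by $\sin^2\pi u$, each of the three terms has a bounded
$1$-periodization. Parseval's identity then gives
\[
\E\Big|\sum_h\alpha_hW_h\Big|^2\le C(\ell/j)^{2d}\sum_h|\alpha_h|^2
\le C\,\E\bar I_j\sum_h|\alpha_h|^2 .
\]
So the covariance matrix of $(\mathrm{Re}\,W_h,\mathrm{Im}\,W_h)_{h\le m}$ has
norm at most $C\,\E\bar I_j$. It follows that $\bar I_j/\E\bar I_j$ is a convex
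combination of independent $\chi^2(1)$ variables, with coefficients at most
$C/m$. By Bernstein's inequality, for $0<\epsilon<1$,
\[
P\Big(\max_{j\le s}\big|\bar I_j/\E\bar I_j-1\big|>\epsilon\Big)
\le2s\,e^{-\epsilon^2m/C}.
\]
As $s=o(m)$, this is eventually smaller than $e^{-Ms}$ for every $M$. The
constants in the theorem are continuous in $x$. It is therefore enough to prove
the result with $Q_{n,m}(s,d)$ replaced by
\[
T_n=\sum_{j=1}^s\frac{I_n(\lambda_j)}{\E I_n(\lambda_j)}
\overset{\mathcal D}{=}\sum_{i=1}^{2s}\zeta_{i,n}Q_i .
\]

{\bf The weights of $T_n$.} By Lemma~\ref{L1}, the trace norm of
$M^\pm-\Id=L^{-1/2}(A(d\pm\frac12)-L)L^{-1/2}$ is at most
$C\sum_{j\le s}(K_{jj}(d-\frac12)+K_{jj}(d+\frac12))=o(s)$. Together with
Proposition~\ref{P1}, this gives
\begin{equation}\label{bulk}
\sum_{i=1}^{2s}|2\zeta_{i,n}-1|=o(s),\qquad z_n:=2\zeta_{1,n}\sim2\zeta_1(s,d).
\end{equation}
By Theorems \ref{T1} and \ref{T2}, $z_n\to1/(1-a)$ if $d<1/2$. If $1/2\le d<1$,
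then $z_n\to\infty$ and $z_n=o(s)$, and the claim to be proved reads
$-\log P(T_n>sx)\sim s(x-1)/z_n$.

{\bf Upper bound on the probability.} Let $0<t\le(1-\epsilon)/z_n$. The function
$y\mapsto-\frac12\log(1-ty)$ has derivative at most $t/(2\epsilon)$ on $[0,z_n]$,
and $z_n\ge1$. By \eqref{bulk} and Markov's inequality,
\[
-\log P(T_n>sx)\ge s\big(tx+\log(1-t)\big)-o(ts).
\]
If $d<1/2$, the supremum of $tx+\log(1-t)$ over $0<t<1-a$ is $\Lambda_d(x)$. If
$d\ge1/2$, take $t=(1-\epsilon)/z_n\to0$. The right-hand side is then equivalent
to $(1-\epsilon)s(x-1)/z_n$, and we let $\epsilon\to0$.

{\bf Lower bound on the probability.} By \eqref{bulk}, all but $o(s)$ of the
weights exceed $(1-\epsilon)/2$. Hence there is a $\chi^2$ variable $Y_n$ with
$2s-o(s)$ degrees of freedom such that, for $y\le x$,
\[
P(T_n>sx)\ge P\Big(\frac{z_n}2Q_1\ge s(x-y)\Big)\,
P\Big(\frac{1-\epsilon}2Y_n>sy\Big).
\]
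The first factor is $\exp(-(1+o(1))s(x-y)/z_n)$. If $d<1/2$, take $y=\min(x,1/a)$
and apply Cram\'er's theorem to the second factor. Letting $\epsilon\to0$ gives
the rate
\[
(1-a)(x-y)+y-1-\log y=\Lambda_d(x).
\]
If $d\ge1/2$, take $y=1-2\epsilon$. The second factor then tends to $1$, and we
again let $\epsilon\to0$.
\end{proof}

\end{document}
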